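# Circulant embedding of Toeplitz equations: A simpler proof of the convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Domínguez solve a real nonsingular Toeplitz system of order $n$ by iterating with an invertible circulant of order $2n$. Their main theorem states that the iteration converges from every starting vector exactly when the spectrum of a certain matrix lies in a region bounded by Pascal's snail. We give a simpler proof under the same hypotheses. Eliminating one vector turns convergence into a half-plane condition, and the snail is that condition in polar coordinates. The same viewpoint yields their convergence test and rate bound for symmetric positive definite matrices that admit a positive definite embedding. An example shows that their choice of the free parameter, which minimizes that bound, need not minimize the spectral radius itself.

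*Keywords:* Toeplitz matrices; Circulant matrices; Embeddings; Stationary iterations; Pascal's snail

## 1. Introduction

Circulant systems can be solved with the FFT, and many Toeplitz solvers exploit this by completing the Toeplitz matrix $T$ to a circulant $C$. Ku and Kuo [2] obtained preconditioners from such a completion. Related Toeplitz approximations of $T^{-1}$ are studied in [3–5]. For Hermitian positive definite matrices, Strohmer [6] analyzes preconditioning by embedding through the Schur complement of $T$ in $C$.

Ferreira and Domínguez [1] use the embedding to define a stationary iteration. Their main result [1, Theorem 2] is a necessary and sufficient condition for its convergence, with no symmetry assumption. Their proof, the only earlier one known to us, block-diagonalizes $C$, computes the blocks of $C^{-1}$, and extracts the iteration matrix from a product of four matrices of order $2n$. That matrix is rewritten as $(2I-A-A^{-1})/4$ for an auxiliary matrix $A$. The inequality $|\lambda+\lambda^{-1}-2|<4$ is then solved by squaring away a radical and reducing the resulting quartic.

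The proof given here needs none of these steps. Its idea is to work with $K=T^{-1}S$, where $S$ is the off-diagonal block of $C$. The errors satisfy $e_{k+1}=K^2(e_{k+1}-e_k)$, so the iteration converges exactly when every eigenvalue of $K^2$ is closer to $0$ than to $1$. One quadratic identity then gives the snail.

The ingredients are classical. The elimination is the one that produces the Schur complement $T-ST^{-1}S$ used in [6, Section 3]. Studying a splitting $T=P-N$ through $T^{-1}N$, instead of $P^{-1}N$, is a device from Varga's theory of regular splittings [7, Chapter 3]. Our contribution is their use to shorten the analysis in [1].

Sections 2 and 3 fix the notation and recall the method. Section 4 contains the whole proof of the main theorem. Section 5 draws consequences for positive definite matrices and ends with an example.

## 2. Preliminaries

Throughout, $T=(t_{i-j})$ is a real nonsingular Toeplitz matrix of order $n$, as in [1]. Let $S=(s_{i-j})$, where $s_0=\alpha$ is a free real parameter and $s_j=t_{j-n}$, $s_{-j}=t_{n-j}$ for $0<j<n$. Put

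$$
C=\begin{bmatrix}T&S\\ S&T\end{bmatrix},\qquad K=T^{-1}S .
$$

The matrix $C$ is circulant.

The main proof uses two textbook facts [8], both also used in [1]:

- The powers of a square matrix $M$ tend to zero if and only if its spectral radius satisfies $\rho(M)<1$.
- If a rational function $g$ has no pole at an eigenvalue of $K$, the eigenvalues of $g(K)$ are the numbers $g(\sigma)$, where $\sigma$ runs over the eigenvalues of $K$.

Neither fact requires diagonalizability.

## 3. The method

Let $x$ be the solution of $Tx=y$, and suppose that $C$ is invertible. Given an approximation $x_k$, the algorithm of [1] pads it with zeros and multiplies by $C$. It then overwrites the upper half of the product with $y$ and multiplies by $C^{-1}$. The upper half of the result is $x_{k+1}$, and the lower half $o_{k+1}$ is discarded. Thus one step is

$$
\begin{bmatrix}T&S\\ S&T\end{bmatrix}
\begin{bmatrix}x_{k+1}\\ o_{k+1}\end{bmatrix}
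=\begin{bmatrix}Tx\\ Sx_k\end{bmatrix}. \tag{1}
$$

We say that the algorithm *converges* if the error $e_k=x_k-x$ tends to zero for every $x_0$. Allowing an arbitrary vector in place of $Sx_0$ gives the same notion, because (1) then holds for all $k\geqslant1$.

## 4. Analysis of the algorithm

The following theorem is [1, Theorem 2], with the intermediate condition (b) added.

**Theorem 1.** *Let $T$ and $C$ be invertible. Then $T+S$ is invertible, and the following are equivalent.*

*(a) The algorithm converges.*

*(b) Every eigenvalue $\sigma$ of $K$ satisfies $\operatorname{Re}(\sigma^2)<1/2$.*

*(c) Every eigenvalue $\lambda$ of $A=(T+S)^{-1}(T-S)$ satisfies*

$$
4\cos\theta-2\sqrt2<|\lambda+1|<4\cos\theta+2\sqrt2,\qquad \theta=\arg(\lambda+1).
$$

**Proof.** If $Kv=\pm v$, then $C\begin{bmatrix}v\\ \mp v\end{bmatrix}=0$, so $v=0$. Hence $T+S=T(I+K)$ and $K^2-I$ are invertible.

The two rows of (1) say that $e_{k+1}=-Ko_{k+1}$ and $o_{k+1}=K(e_k-e_{k+1})$. Therefore $e_{k+1}=K^2(e_{k+1}-e_k)$, that is,

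$$
e_{k+1}=Me_k,\qquad M=(K^2-I)^{-1}K^2. \tag{2}
$$

So (a) holds if and only if $|\sigma^2|<|\sigma^2-1|$ for every eigenvalue $\sigma$ of $K$. This says that $\sigma^2$ is closer to $0$ than to $1$, which is (b).

Since $A+I=2(T+S)^{-1}T=2(I+K)^{-1}$, the eigenvalues of $A$ are given by $\lambda+1=2/(1+\sigma)$. Write this nonzero number as $re^{i\theta}$ with $r>0$. Then $r\sigma=2e^{-i\theta}-r$, and so

$$
r^2\big(2\operatorname{Re}(\sigma^2)-1\big)=2(2\cos\theta-r)^2-8\sin^2\theta-r^2=(r-4\cos\theta)^2-8 .
$$

The left side is negative exactly when $\sigma$ satisfies (b), and the right side exactly when $\lambda$ satisfies (c). □

**Remark.** The proof explains the shape of the region. The curve $\operatorname{Re}(\sigma^2)=1/2$ is a rectangular hyperbola with foci $\pm1$. The map $\sigma\mapsto\lambda$ is an inversion centered at the focus $-1$, followed by complex conjugation. It is classical that inverting a hyperbola about a focus gives a snail of Pascal.

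**Remark.** The elimination also applies to embeddings of other sizes. Let

$$
C=\begin{bmatrix}T&U\\ V&W\end{bmatrix},\qquad G=T^{-1}UW^{-1}V,
$$

with $T$, $W$ and $C$ invertible, and replace $Sx_k$ by $Vx_k$ in (1). The two rows now give $e_{k+1}=G(e_{k+1}-e_k)$. If $Gv=v$, then $C$ annihilates the vector with blocks $v$ and $-W^{-1}Vv$, so $G-I$ is invertible. Hence the iteration converges if and only if every eigenvalue of $G$ has real part less than $1/2$.

## 5. Analysis for positive definite matrices

In this section $T$ is symmetric positive definite, so $S$ is symmetric. We write

$$
\kappa=\rho(K),\qquad c=3+2\sqrt2,\qquad \|v\|_T=(v^{\top}Tv)^{1/2}.
$$

The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Condition (b) now becomes a definiteness test.

**Theorem 2.** *Let $T$ be symmetric positive definite. Then $C$ is invertible and the algorithm converges if and only if both matrices $T\pm\sqrt2\,S$ are positive definite, or equivalently $\kappa<1/\sqrt2$. In that case*

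$$
\rho(M)=\frac{\kappa^2}{1-\kappa^2},\qquad \|e_k\|_T\leqslant\rho(M)^k\,\|e_0\|_T. \tag{3}
$$

**Proof.** The matrix $K$ is self-adjoint for the inner product $u^\top Tv$. Its eigenvalues are therefore real, and

$$
\kappa=\max_{v\neq0}\frac{|v^\top Sv|}{v^\top Tv}. \tag{4}
$$

Hence the positive definiteness of $T\pm\sqrt2\,S$ and condition (b) are both equivalent to $\kappa<1/\sqrt2$. This inequality also makes $C$ invertible: the blocks $u,v$ of a null vector satisfy $u=-Kv$ and $v=-Ku$, so $u=K^2u$ and $u=v=0$. Theorem 1 now gives the equivalence. Finally, (2) shows that $M$ is self-adjoint for the same inner product, with eigenvalues $-\sigma^2/(1-\sigma^2)$. This proves (3). □

Since $\lambda=(1-\sigma)/(1+\sigma)$, the condition $|\sigma|<1/\sqrt2$ reads $1/c<\lambda<c$. Thus the criterion of [1, Theorem 4] holds for every invertible embedding of such a $T$, whether or not $C$ is positive definite.

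We turn to the choice of $\alpha$. Write $S=S_0+\alpha I$. In the notation of [1], $L_0$ and $L_{2n-2}$ are the smallest and largest eigenvalues of $T+S_0$, while $L_1$ and $L_{2n-1}$ are those of $T-S_0$. Suppose that $L_0+L_1>0$. For $-L_0<\alpha<L_1$, put

$$
D(\alpha)=\max\left\{\frac{L_{2n-1}-\alpha}{L_0+\alpha},\ \frac{L_{2n-2}+\alpha}{L_1-\alpha}\right\}. \tag{5}
$$

These two ratios come from [1], as do the quantities

$$
d=\frac{L_{2n-1}+L_{2n-2}}{L_0+L_1},\qquad
\alpha_{best}=\frac{L_1L_{2n-1}-L_0L_{2n-2}}{L_0+L_1+L_{2n-2}+L_{2n-1}},
$$

$$
I_{con}=\left(\frac{L_{2n-1}-cL_0}{c+1},\ \frac{cL_1-L_{2n-2}}{c+1}\right).
$$

The next result recovers the test of [1, Theorem 6] and the bound of [1, Theorem 7]. The assumption $L_0+L_1>0$ is tacit there, and $I_{con}$ is empty without it.

**Theorem 3.** *Let $T$ be symmetric positive definite, with $L_0+L_1>0$ and $d<c$. Then $\alpha_{best}\in I_{con}\subset(-L_0,L_1)$. For each $\alpha\in I_{con}$, the matrix $C$ is invertible, the algorithm converges, and*

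$$
\rho(M)\leqslant\frac{(D(\alpha)-1)^2}{4D(\alpha)}<1. \tag{6}
$$

*This bound is smallest exactly at $\alpha_{best}$, where it equals $(d-1)^2/(4d)$.*

**Proof.** The number $d$ is a weighted mean of the two fractions in (5), with weights proportional to their denominators. Hence $D(\alpha)\geqslant d\geqslant1$, and $D(\alpha)=d$ exactly when the fractions agree, that is, when

$$
(L_{2n-1}-\alpha)(L_1-\alpha)-(L_{2n-2}+\alpha)(L_0+\alpha)=0 .
$$

The left side is affine in $\alpha$, positive at $-L_0$ and negative at $L_1$. Its root is $\alpha_{best}$, which therefore lies in $(-L_0,L_1)$.

Membership of $\alpha$ in $I_{con}$ means that

$$
L_{2n-1}-\alpha<c(L_0+\alpha),\qquad L_{2n-2}+\alpha<c(L_1-\alpha).
$$

The first inequality fails for $\alpha\leqslant-L_0$ and the second for $\alpha\geqslant L_1$, since the left side is then positive and the right side is not. So $I_{con}$ is the part of $(-L_0,L_1)$ where $D(\alpha)<c$, and it contains $\alpha_{best}$.

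For $\alpha\in I_{con}$ and $D=D(\alpha)$, definition (5) gives

$$
T-S\preceq(L_{2n-1}-\alpha)I\preceq D(L_0+\alpha)I\preceq D(T+S),
$$

and likewise $T+S\preceq D(T-S)$. Together these say that $\pm(D+1)S\preceq(D-1)T$. By (4),

$$
\kappa\leqslant\frac{D-1}{D+1}<\frac{c-1}{c+1}=\frac1{\sqrt2}.
$$

Theorem 2 now yields invertibility, convergence and (6). The last assertion follows because $(D-1)^2/(4D)$ is strictly increasing for $D\geqslant1$. □

### 5.1. An example and discussion

In [1, Theorem 7], $\alpha_{best}$ is said to give the best possible convergence rate. The argument there minimizes the upper bound, as Theorem 3 does. The stronger reading, that $\alpha_{best}$ minimizes $\rho(M)$ itself, is false. Take

$$
T=\begin{bmatrix}3&1&0\\1&3&1\\0&1&3\end{bmatrix},\qquad
S=\begin{bmatrix}\alpha&0&1\\0&\alpha&0\\1&0&\alpha\end{bmatrix}.
$$

The eigenvalues of $T+S_0$ are $2,2,5$, and those of $T-S_0$ are $1,4,4$. Thus $d=3<c$ and $\alpha_{best}=-1/2$. Also $D(0)=5<c$, so $0\in I_{con}$. The eigenvalues of $K$ are the roots of

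$$
\det(S-\sigma T)=(\alpha-1-3\sigma)\big[(\alpha+1-3\sigma)(\alpha-3\sigma)-2\sigma^2\big],
$$

and (3) gives the following exact values.

| $\alpha$ | Eigenvalues of $K$ | $\kappa$ | $\rho(M)$ |
|---|---|---|---|
| $\alpha_{best}=-1/2$ | $-1/2,\ \pm1/(2\sqrt7)$ | $1/2$ | $1/3$ |
| $0$ | $-1/3,\ 0,\ 3/7$ | $3/7$ | $9/40$ |

Since $9/40<1/3$, the choice $\alpha=0$ gives the better rate.

## 6. Conclusions

For invertible $T$ and $C$, the embedding iteration has error matrix $(K^2-I)^{-1}K^2$, where $K=T^{-1}S$. Its convergence is therefore a half-plane condition on the spectrum of $K^2$, and the criterion of Ferreira and Domínguez follows by a change of coordinates. For symmetric positive definite $T$, the condition reduces to the positive definiteness of $T\pm\sqrt2\,S$, and the exact rate is determined by $\rho(K)$.
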